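\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{mathtools,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\J}{\mathrm{J}}
\newcommand{\tJ}{\tilde{\mathrm{J}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dg}{\triangle\mathbf{g}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Conjugate gradient methods with fading memory]{An additive linear convergence bound for nonlinear conjugate gradient methods with fading memory on strongly convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
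We study nonlinear conjugate gradient methods for a strongly convex objective with Lipschitz gradient and condition number $\kappa$, under the strong Wolfe conditions with $0<\rho\le\sigma<\frac12$. Riahi and Al Qattan stated a linear rate for the four classical formulas. It depends on the step-lengths and on a bound for the conjugacy parameters of the run. We prove rates that depend on neither.

Consider Nazareth's two-parameter family, whose corners are the four formulas, and let $a>0$ be the weight of the Polak--Ribi\`ere numerator. Assume that the directions are descent directions, with sufficient descent when the Hestenes--Stiefel denominator is used. Then $O((\kappa+1/a)\log(1/\epsilon))$ iterations give relative accuracy $\epsilon$. The Fletcher--Reeves and Dai--Yuan methods, damped by $1-1/m$ or restarted every $m$ steps, need $O((\kappa+m)\log(1/\epsilon))$ iterations, whereas the usual restart argument gives the product $m\kappa$. For these two methods without damping or restart we obtain only a power rate, with an exponent independent of $\kappa$. For every member of the family with $a>0$ and every large $\kappa$, examples show that the order $\kappa+1/a$ cannot be improved in a dimension-free linear rate.
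\end{abstract}

\keywords{Nonlinear conjugate gradient methods, strong Wolfe conditions, convergence analysis, worst-case rate, parameter estimation}
\maketitle

\section{Introduction}

When the parameters of a differential equation are fitted to data, each gradient of the misfit costs one solution of the state equation and one of the adjoint equation. Second derivatives are often out of reach. Nonlinear conjugate gradient (NCG) methods suit this situation, since they store few vectors and need no knowledge of the curvature. One would like to bound their iteration count before running them.

With this application in view, Riahi and Al Qattan \cite[Theorem 5]{RA} considered the Fletcher--Reeves (FR), Polak--Ribi\`ere (PR), Hestenes--Stiefel (HS) and Dai--Yuan (DY) methods under the strong Wolfe conditions, with curvature parameter $\sigma$. They assume a positive definite Hessian with condition number $\kappa$, and a bound $\beta$ on the conjugacy parameters such that $\beta\sigma\le1$. In the linear rate they state, the gain per iteration is proportional to
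\begin{equation}\label{old}
\frac{1-\beta\sigma}{\kappa}\cdot\frac{\alpha_{\min}}{\alpha_{\max}},
\end{equation}
where $\alpha_{\min}$ and $\alpha_{\max}$ are the extreme step-lengths. The numbers $\beta$, $\alpha_{\min}$ and $\alpha_{\max}$ are produced by the run, and no positive lower bound for \eqref{old} is given.

We replace these three numbers by one that can be read from the definition of the method. This is its memory $m$, roughly the number of iterations over which an old direction keeps its weight when the gradient varies slowly. For a strongly convex objective $\J$ with Lipschitz gradient, strong Wolfe steps with $\sigma<\frac12$, and directions satisfying the descent and memory hypotheses of Section~\ref{sec:GS}, Theorem~\ref{main} gives
\begin{equation}\label{new}
\J(\bu_{N+1})-\min\J\le\exp\Big(-\frac{cN}{\kappa+m}\Big)\big(\J(\bu_1)-\min\J\big).
\end{equation}
Here $c>0$ is independent of $\kappa$, $m$ and the dimension. The point is that $\kappa$ and $m$ are added and not multiplied: a memory as long as $\kappa$ does not change the order of the bound.

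The theorem applies to Nazareth's family \cite{Naz}, which interpolates between the four formulas, as soon as the PR numerator has a weight $a>0$. Then $m=\lceil1/a\rceil$. A direction is reset only if it is not a descent direction or, for the HS denominator, if it lacks sufficient descent. The theorem also applies to FR and DY with arbitrarily weak damping or arbitrarily rare periodic restarts. For example, FR restarted every $n$ steps in $\mathbb R^n$ halves the error in $O(\kappa+n)$ iterations. FR and DY with no damping and no restart have infinite memory, and for them we prove a power rate only. Theorem~\ref{lower} shows that, for large $\kappa$ and unrestricted dimension, the exponent in \eqref{new} has the right order for each member of the family with $a>0$.

Section~\ref{sec:GS} describes the methods and the hypotheses. Section~\ref{sec:Lip} collects the estimates for a single step. Section~\ref{sec:Conv} reviews the known rates and proves the upper bounds. Section~\ref{sec:Ex} constructs the slow examples, and Section~\ref{sec:Conc} concludes. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm.

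\section{General settings}\label{sec:GS}

Let $\J:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex with $L$-Lipschitz gradient $\bg$, and put $\kappa=L/\mu$. In parameter identification this holds, for instance, for a Tikhonov functional whose regularization weight exceeds the Lipschitz constant of the gradient of the misfit. No second derivative is required. Let $\bu^\star$ be the minimizer and $\tJ=\J-\J(\bu^\star)$. We use the standard inequalities \cite[Section 2.1]{Nes}
\begin{gather}
\frac\mu2\|\bu-\bu^\star\|^2\le\tJ(\bu)\le\langle\bg(\bu),\bu-\bu^\star\rangle,
\qquad 2\mu\tJ(\bu)\le\|\bg(\bu)\|^2,\label{basic}\\
\J(\bv)-\J(\bu)-\langle\bg(\bu),\bv-\bu\rangle\ge
\max\Big\{\frac\mu2\|\bv-\bu\|^2,\ \frac1{2L}\|\bg(\bv)-\bg(\bu)\|^2\Big\}.\label{coco}
\end{gather}

An NCG method generates
\begin{equation}\label{ncg}
\bu_{k+1}=\bu_k+\alpha_k\bd_k,\qquad \bd_1=-\bg_1,\qquad \bd_k=-\bg_k+\beta_k\bd_{k-1}\quad(k\ge2),
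\end{equation}
where $\bg_k=\bg(\bu_k)$. It stops if $\bg_k=0$. We set
\[
\tJ_k=\tJ(\bu_k),\qquad\delta_k=\tJ_k-\tJ_{k+1},\qquad p_k=-\langle\bg_k,\bd_k\rangle,\qquad\dg_k=\bg_k-\bg_{k-1}.
\]
Descent means $p_k>0$. The step-length $\alpha_k>0$ satisfies the strong Wolfe conditions
\begin{equation}\tag{W}\label{W}
\delta_k\ge\rho\alpha_kp_k,\qquad|\langle\bg_{k+1},\bd_k\rangle|\le\sigma p_k,\qquad\text{with fixed }0<\rho\le\sigma<\tfrac12 .
\end{equation}
An exact step need not satisfy the first condition, so we also treat the exact line search
\begin{equation}\tag{E}\label{E}
\langle\bg_{k+1},\bd_k\rangle=0,
\end{equation}
with the convention $\sigma=0$.

For $a,b\in[0,1]$, Nazareth's formula is
\begin{equation}\label{family}
\beta_k^{a,b}=\frac{(1-a)\|\bg_k\|^2+a\langle\bg_k,\dg_k\rangle}{D_k},
\qquad D_k=(1-b)\|\bg_{k-1}\|^2+b\langle\bd_{k-1},\dg_k\rangle .
\end{equation}
The corners $(a,b)=(0,0),(1,0),(1,1),(0,1)$ are FR, PR, HS and DY. For $a>0$, condition \eqref{W} does not by itself guarantee descent; see \cite{HZ} for the case of PR. Algorithm~\ref{algo} therefore includes the usual safeguard. It is expressed through
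\[
\phi_k=(1-b)\|\bg_k\|^2+b\,p_k .
\]
If $b<1$ and $\gamma=1-b$, the safeguard acts only when $p_k\le0$. If $b=1$, it enforces the sufficient descent condition $p_k\ge\gamma\|\bg_k\|^2$.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwIn{$\bu_1$, weights $a,b\in[0,1]$, threshold $\gamma\in(0,1]$}
$k\gets1$, $\bd_1\gets-\bg_1$\;
\While{$\bg_k\ne0$}{
Find $\alpha_k$ satisfying \eqref{W}, set $\bu_{k+1}\gets\bu_k+\alpha_k\bd_k$ and $k\gets k+1$\;
$\beta_k\gets s_k\beta_k^{a,b}$ with any $s_k\in[0,1]$ (the plain method has $s_k=1$)\;
$\bd_k\gets-\bg_k+\beta_k\bd_{k-1}$\;
\lIf{$p_k\le0$ or $\phi_k<\gamma\|\bg_k\|^2$}{$s_k\gets0$, $\beta_k\gets0$, $\bd_k\gets-\bg_k$}
}
\caption{\sc Two-parameter conjugate gradient algorithm}\label{algo}
\end{algorithm}

The analysis covers a larger class. Fix $b\in[0,1]$. After a step along a descent direction we have $D_k>0$, so any parameter can be written as
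\[
\beta_k=\nu_k\|\bg_k\|^2/D_k,\qquad\nu_k\in\mathbb R .
\]
Our hypotheses involve constants $\gamma\in(0,1]$ and $\Gamma\ge0$, an integer $m\ge1$ called the memory, and a sequence $(\theta_k)_{k\ge2}$ in $[0,1]$.
\begin{itemize}
\item[(H1)] For $k\ge1$, we have $p_k>0$ and $\phi_k\ge\gamma\|\bg_k\|^2$.
\item[(H2)] For $k\ge2$, we have $|\nu_k-\theta_k|\le\eta_k$, where $\eta_k=\dfrac{\Gamma}{m}\dfrac{\|\dg_k\|}{\|\bg_k\|}$.
\item[(H3)] For $j\ge2$, we have $\sum_{k=j}^{j+m-1}(1-\theta_k)\ge1$.
\end{itemize}
These hypotheses impose neither a sign nor a uniform bound on $\beta_k$. Under \eqref{E} we have $p_k=\|\bg_k\|^2$, so (H1) holds with $\gamma=1$.

\section{Lipschitz and descent analysis}\label{sec:Lip}

In this section we assume (H1), (H2), and either \eqref{W} or \eqref{E}. Here and in Section~\ref{sec:Conv}, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\rho,\sigma,\gamma,\Gamma$ under \eqref{W}, and only on $\Gamma$ under \eqref{E}. Fix $N\ge1$ with $\tJ_{N+1}>0$ and put
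\[
\lambda_k=\log\frac{\tJ_k}{\tJ_{k+1}},\qquad\Lambda=\sum_{k=1}^N\lambda_k,\qquad H=\sum_{k=2}^N\log(1+\eta_k),\qquad
A=\begin{cases}1/\rho&\text{under \eqref{W}},\\2\sqrt\kappa&\text{under \eqref{E}}.\end{cases}
\]
Note that $A\ge1$ and $\delta_k\le\lambda_k\tJ_k$.

\begin{lemma}\label{step}
For $1\le k\le N$,
\begin{equation}\label{onestep}
\alpha_kp_k\le A\delta_k,\qquad\frac{p_k^2}{4\|\bd_k\|^2}\le\|\dg_{k+1}\|^2\le CL\delta_k .
\end{equation}
Moreover,
\begin{equation}\label{Hbound}
mH\le m\Lambda+C\sqrt{\kappa N\Lambda}.
\end{equation}
\end{lemma}

\begin{proof}
The line search gives $(1-\sigma)p_k\le\langle\bd_k,\dg_{k+1}\rangle\le(1+\sigma)p_k$. The left inequality yields the lower bound on $\|\dg_{k+1}\|$. Under \eqref{W} we have $\alpha_kp_k\le\delta_k/\rho$, and adding two copies of \eqref{coco} gives
\[
\|\dg_{k+1}\|^2\le L\alpha_k\langle\bd_k,\dg_{k+1}\rangle\le(1+\sigma)L\delta_k/\rho .
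\]
Under \eqref{E}, inequality \eqref{coco} with $\bu=\bu_{k+1}$ and $\bv=\bu_k$ gives
\[
2L\delta_k\ge\|\dg_{k+1}\|^2\ge p_k^2/\|\bd_k\|^2,\qquad 2\delta_k\ge\mu\alpha_k^2\|\bd_k\|^2 .
\]
The product of these is $4\kappa\delta_k^2\ge\alpha_k^2p_k^2$. This proves \eqref{onestep}.

By \eqref{onestep} and \eqref{basic},
\[
\frac{\|\dg_k\|^2}{\|\bg_k\|^2}\le C\kappa\frac{\delta_{k-1}}{\tJ_k}=C\kappa(e^{\lambda_{k-1}}-1)\le C\kappa\lambda_{k-1}e^{\lambda_{k-1}}.
\]
Hence $\log(1+\eta_k)\le\frac12\lambda_{k-1}+Cm^{-1}\sqrt{\kappa\lambda_{k-1}}$. Summing and using the Cauchy--Schwarz inequality gives \eqref{Hbound}.
\end{proof}

Next we adapt Al-Baali's induction \cite{AB} for the ratio $r_k=p_k/\|\bg_k\|^2$. Let $\eta_*=(1-2\sigma)/2\in(0,\frac12]$. An index $k\in\{2,\dots,N\}$ is called \emph{regular} if
\[
\eta_k\le\eta_*\qquad\text{and}\qquad r_{k-1},\,r_k\in[\eta_*,2],
\]
and \emph{irregular} otherwise.

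\begin{lemma}\label{regular}
There are at most $CH$ irregular indices.
\end{lemma}

\begin{proof}
Let $\tau_k=-\langle\bg_k,\bd_{k-1}\rangle/p_{k-1}\in[-\sigma,\sigma]$. Then
\begin{equation}\label{pD}
p_k=\|\bg_k\|^2+\beta_k\tau_kp_{k-1},\qquad D_k=\phi_{k-1}-b\tau_kp_{k-1}.
\end{equation}
Put $\hat r_k=\max\{r_k,2\}$. Since $D_k/p_{k-1}=(1-b)/r_{k-1}+b(1-\tau_k)\ge1/\hat r_{k-1}$, we get
\begin{equation}\label{rk}
|r_k-1|=|\nu_k\tau_k|\,p_{k-1}/D_k\le\sigma(1+\eta_k)\hat r_{k-1}.
\end{equation}
In particular, $r_k>2$ implies $\hat r_k\le(\frac12+\sigma)(1+\eta_k)\hat r_{k-1}$.

Let $I\subset\{2,\dots,N\}$ be a maximal interval of indices with $r_k>2$. Since $r_1=1$, the index preceding $I$ has $\hat r=2$. Multiplying the last inequality over $I$ gives
\[
|I|\log\frac2{1+2\sigma}\le\sum_{k\in I}\log(1+\eta_k).
\]
So at most $CH$ indices have $r_k>2$. At most $H/\log(1+\eta_*)$ indices have $\eta_k>\eta_*$. Finally, if $r_{k-1}\le2$ and $\eta_k\le\eta_*$, then \eqref{rk} gives $r_k\ge1-2\sigma-\eta_*=\eta_*$. So at most $CH$ indices have $r_k<\eta_*$, and the lemma follows.
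\end{proof}

Following Dai and Yuan \cite{DY03}, we normalize the direction by $\phi_k$. With $\bq_k=-\bd_k/\phi_k$ and $\xi_k=\beta_k\phi_{k-1}/\phi_k$, the recursion \eqref{ncg} becomes
\begin{equation}\label{qrec}
\bq_k=\bg_k/\phi_k+\xi_k\bq_{k-1}.
\end{equation}

\begin{lemma}\label{xi}
For $2\le k\le N$ we have $|\xi_k|\le2(1+\eta_k)/\gamma$. If $k$ is regular, then $|\xi_k|\le6$, and there is a number $\bar\xi_k$ such that
\[
0\le\bar\xi_k\le1-\tfrac12(1-\theta_k),\qquad|\xi_k-\bar\xi_k|\le24\eta_k .
\]
\end{lemma}

\begin{proof}
Put $\tau=b\tau_kp_{k-1}/\phi_{k-1}$, so that $|\tau|\le\frac12$. By \eqref{pD}, $D_k=(1-\tau)\phi_{k-1}$. Thus $\xi_k=\nu_k\|\bg_k\|^2/((1-\tau)\phi_k)$, and the first bound follows from (H1) and (H2).

Again by \eqref{pD}, $\phi_k=\|\bg_k\|^2\big(1+\nu_k\tau/(1-\tau)\big)$. Therefore
\[
\xi_k=F(\nu_k),\qquad F(\nu)=\frac{\nu}{1-(1-\nu)\tau}.
\]
For regular $k$, both $\nu_k$ and $\theta_k$ lie in $[-\frac12,\frac32]$. On this interval the denominator of $F$ is at least $\frac14$, so $|F|\le6$ and $0\le F'(\nu)=(1-\tau)/(1-(1-\nu)\tau)^2\le24$. Take $\bar\xi_k=F(\theta_k)\ge0$. Considering the two signs of $\tau$ separately, we find
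\[
1-\bar\xi_k=\frac{(1-\theta_k)(1-\tau)}{1-(1-\theta_k)\tau}\ge\frac{1-\theta_k}2 .\qedhere
\]
\end{proof}

\section{Convergence analysis}\label{sec:Conv}

Much of the classical theory is qualitative. Global convergence with inexact steps is due to Al-Baali \cite{AB} for FR, to Gilbert and Nocedal \cite{GN} for truncated PR and HS with sufficient descent, and to Dai and Yuan \cite{DY99,DY03} for DY and the formulas between FR and DY. The paper \cite{DY01} proves it for a family containing \eqref{family}, under a restart criterion. See also the survey \cite{HZ}.

The closest quantitative work concerns exact line searches. For PR, Polyak \cite{Pol} obtained an iteration bound of order $\kappa^3$. Das Gupta, Freund, Sun and Taylor \cite{DFST} lowered it to $\kappa^2$, and gave a bound for FR that deteriorates with the iteration number. For restarted methods, Cohen's rate \cite{Coh} is local. The usual global argument uses only the steepest descent step that opens each cycle, and gives the order $m\kappa$. Global rates are also known for redesigned algorithms \cite{KV21,NKA}, including the order $\sqrt\kappa$ when accelerated gradient steps are inserted \cite{KV21}. Those algorithms are not of the form \eqref{ncg} with arbitrary Wolfe steps.

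We do not use the argument of \cite{RA}. The proof of its Lemma~1 drops the term $\|\bg_{k+1}\|^2$ from inside an absolute value, and for exact steps the resulting inequality would force the gradient to vanish. If one grants $\alpha_k\ge\alpha_{\min}>0$ and $|\beta_k|\sigma\le1$, linear convergence does hold. Indeed, \eqref{pD} gives $\|\bg_k\|^2\le p_k+p_{k-1}$, whence $(1+2\mu\rho\alpha_{\min})\tJ_{k+1}\le\tJ_{k-1}$. The difficulty is to do without $\alpha_{\min}$.

\subsection{Rate of convergence for methods with fading memory}

Define
\[
X_k=\mu\tJ_k\|\bq_k\|^2,\qquad\Phi_k=\mu\langle\bq_k,\bu_k-\bu^\star\rangle,\qquad Y_k=\max\{1,\,X_k-3\Phi_k\}.
\]
By \eqref{basic}, $3|\Phi_k|\le3\sqrt{2X_k}\le\frac12X_k+9$. Hence
\begin{equation}\label{XY}
\tfrac1{21}(1+X_k)\le Y_k\le9(1+X_k),\qquad|\Phi_k|\le CY_k .
\end{equation}
A step is efficient when $X_k$ is bounded. Each new gradient in \eqref{qrec} adds a term to $X_k$, and letting these terms accumulate over $m$ steps would lead to the product $m\kappa$. By convexity, the same gradient adds at least as much to $3\Phi_k$, so the terms cancel in $Y_k$.

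Pairing a weighted sum of gradients with $\bu-\bu^\star$ is an idea of Nemirovsky and Yudin \cite{NY}. Karimi and Vavasis \cite{KV12} apply it to NCG under conditions that must be monitored during the run. Our count of efficient steps by a logarithmic potential is in the spirit of Byrd and Nocedal \cite{BN}, and (H2) is a relative of Property~$(*)$ in \cite{GN}.

\begin{lemma}\label{potential}
Assume {\rm(H1)}, {\rm(H2)}, and \eqref{W} or \eqref{E}. Let $\iota_k=0$ if $k$ is regular and $\iota_k=1$ otherwise.
\begin{itemize}
\item[(i)] We have $Y_1=1$. If $2\le k\le N$ and $Y_k>1$, then
\[
\log Y_k\le\log Y_{k-1}-\tfrac12(1-\theta_k)+Z_k,\qquad Z_k=C\big(\log(1+\eta_k)+A\lambda_{k-1}+\iota_k\big).
\]
\item[(ii)] If $1\le k\le N$ and $r_k\ge\eta_*$, then $\lambda_k\ge c/(\kappa Y_k)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\bq_1=\bg_1/\|\bg_1\|^2$, \eqref{basic} gives $\Phi_1\ge X_1$. So $Y_1=1$.

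Let $k$ be regular. Squaring $\xi_k\bq_{k-1}=\bq_k-\bg_k/\phi_k$ gives
\[
\|\bq_k\|^2=\xi_k^2\|\bq_{k-1}\|^2+\frac{2r_k-1}{1-b+br_k}\cdot\frac1{\phi_k}\le\xi_k^2\|\bq_{k-1}\|^2+\frac3{\phi_k},
\]
because the fraction is at most $1$ for $r_k\le1$ and at most $3$ for $1\le r_k\le2$. As $\tJ_k\le\tJ_{k-1}$, we obtain
\begin{equation}\label{Xrec}
X_k\le\xi_k^2X_{k-1}+3\mu\tJ_k/\phi_k .
\end{equation}
Now take the scalar product of \eqref{qrec} with $\mu(\bu_k-\bu^\star)$. By \eqref{basic} and $\bu_k=\bu_{k-1}-\alpha_{k-1}\phi_{k-1}\bq_{k-1}$,
\begin{equation}\label{Phirec}
\Phi_k\ge\mu\tJ_k/\phi_k+\xi_k(\Phi_{k-1}-S),\qquad S=\frac{\alpha_{k-1}\phi_{k-1}}{\tJ_{k-1}}X_{k-1}.
\end{equation}
The term containing $\xi_k$ is exact, so its sign plays no role. Since $r_{k-1}\ge\eta_*$, we have $\phi_{k-1}\le p_{k-1}/\eta_*$. Then \eqref{onestep} gives $0\le S\le CA\lambda_{k-1}X_{k-1}$.

Subtract three times \eqref{Phirec} from \eqref{Xrec}. Using Lemma~\ref{xi}, \eqref{XY} and $\bar\xi_k^2\le\bar\xi_k$, we get
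\begin{align*}
X_k-3\Phi_k&\le\xi_k^2X_{k-1}-3\xi_k\Phi_{k-1}+3\xi_kS\\
&\le\bar\xi_k(X_{k-1}-3\Phi_{k-1})+C(\eta_k+A\lambda_{k-1})Y_{k-1}\\
&\le\Big(1-\tfrac12(1-\theta_k)+C(\eta_k+A\lambda_{k-1})\Big)Y_{k-1}.
\end{align*}
If $Y_k>1$, the left side equals $Y_k$. The claim follows from $\log(1+x)\le x$ and from $\eta_k\le2\log(1+\eta_k)$, which holds since $\eta_k\le\frac12$.

Let $k$ be irregular. By \eqref{qrec} and (H1), $\|\bq_k\|\le|\xi_k|\|\bq_{k-1}\|+1/(\gamma\|\bg_k\|)$. With \eqref{basic} this gives $X_k\le2\xi_k^2X_{k-1}+\gamma^{-2}$. Lemma~\ref{xi} and \eqref{XY} then yield $Y_k\le C(1+\eta_k)^2Y_{k-1}$. This implies the claim, as $\iota_k=1$ and $1-\theta_k\le1$.

(ii) Here $p_k\ge\eta_*\phi_k$, so $p_k/\|\bd_k\|\ge\eta_*/\|\bq_k\|$. By \eqref{onestep},
\[
\lambda_k\ge\frac{\delta_k}{\tJ_k}\ge\frac{c}{L\tJ_k\|\bq_k\|^2}=\frac{c}{\kappa X_k},
\]
and \eqref{XY} finishes the proof.
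\end{proof}

\begin{theorem}\label{main}
Let $\J$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. Suppose that the iteration \eqref{ncg} satisfies {\rm(H1)--(H3)}. Under the strong Wolfe conditions \eqref{W}, after any number $N$ of steps,
\[
\tJ_{N+1}\le\exp\Big(-\frac{cN}{\kappa+m}\Big)\tJ_1,\qquad c=c(\rho,\sigma,\gamma,\Gamma)>0 .
\]
Under the exact line search \eqref{E}, the same holds with $\kappa+m\sqrt\kappa$ in place of $\kappa+m$, and with $c=c(\Gamma)$.
\end{theorem}

\begin{proof}
We may assume $\tJ_{N+1}>0$. Every index $k\le N$ is of at least one of the following three kinds.

\emph{Indices with $r_k<\eta_*$.} By Lemma~\ref{regular} there are at most $CH$ of them.

\emph{Indices with $r_k\ge\eta_*$ and $\log Y_k\le1$.} Each has $\lambda_k\ge c/\kappa$ by Lemma~\ref{potential}(ii). So there are at most $C\kappa\Lambda$ of them.

\emph{Indices with $\log Y_k>1$.} Such an index lies in a maximal interval $I\subset\{2,\dots,N\}$ on which $Y>1$. At the index preceding $I$ we have $Y=1$. Put $Z_I=\sum_{j\in I}Z_j$. Summing Lemma~\ref{potential}(i) from the start of $I$ up to $k$ gives $Z_I>1$. Summing it over all of $I$ and using (H3) gives
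\[
\tfrac12\lfloor|I|/m\rfloor\le\tfrac12\sum_{j\in I}(1-\theta_j)\le Z_I .
\]
Hence $|I|\le m(2Z_I+1)\le3mZ_I$. These intervals are disjoint, and $\sum_{j=2}^NZ_j\le C(H+A\Lambda)$ by Lemma~\ref{regular}. So there are at most $Cm(H+A\Lambda)$ indices of this kind.

Adding the three counts and using \eqref{Hbound}, we obtain
\[
N\le C(\kappa+Am)\Lambda+C\sqrt{\kappa N\Lambda}.
\]
The last term is at most $\frac12N+\frac12C^2\kappa\Lambda$. Therefore $N\le C(\kappa+Am)\Lambda$. Since $\Lambda=\log(\tJ_1/\tJ_{N+1})$, this is the assertion.
\end{proof}

\subsection{Rate of convergence for the classical formulas}

In the three corollaries, $\J$ is as in Theorem~\ref{main} and the steps satisfy \eqref{W}.

\begin{corollary}\label{cor:family}
For $a\in(0,1]$ and $b\in[0,1]$, Algorithm~\ref{algo} satisfies
\[
\tJ_{N+1}\le\exp\Big(-\frac{cN}{\kappa+1/a}\Big)\tJ_1,\qquad c=c(\rho,\sigma,\gamma)>0 .
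\]
\end{corollary}

\begin{proof}
The safeguard ensures (H1). We have $\nu_k=s_k\big(1-a+a\langle\bg_k,\dg_k\rangle/\|\bg_k\|^2\big)$. So (H2) and (H3) hold with $\theta_k=s_k(1-a)$, $m=\lceil1/a\rceil\le2/a$ and $\Gamma=2$.
\end{proof}

\begin{corollary}\label{cor:FR}
Let $\beta_k=s_k\beta_k^{0,b}$ with $b\in[0,1]$ and $s_k\in[0,1]$, without any safeguard. Then all directions are descent directions. Suppose that $s_k\le1-1/m$ for all $k$, or that $s_k=0$ at least once in any $m$ consecutive iterations. Then
\[
\tJ_{N+1}\le\exp\Big(-\frac{cN}{\kappa+m}\Big)\tJ_1,\qquad c=c(\rho,\sigma)>0 .
\]
\end{corollary}

\begin{proof}
Take $\theta_k=\nu_k=s_k$ and $\Gamma=0$. The derivation of \eqref{rk} uses descent at step $k-1$ only, so induction gives $|r_k-1|\le2\sigma$ for all $k$. Thus (H1) holds with $\gamma=1-2\sigma$. Either assumption on $s_k$ gives (H3).
\end{proof}

\begin{corollary}\label{cor:power}
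Let $\beta_k=\beta_k^{0,b}$ with $b\in[0,1]$, which includes the unmodified FR and DY methods. There are $c,c'>0$, depending only on $\rho$ and $\sigma$, such that
\[
\tJ_{N+1}\le(1+cN/\kappa)^{-c'}\,\tJ_1 .
\]
\end{corollary}

\begin{proof}
As above, (H1) and (H2) hold with $\Gamma=0$. So $H=0$ and all indices are regular. Lemma~\ref{potential}(i) gives $Y_k\le G_k:=(\tJ_1/\tJ_k)^{K}$ for some $K=K(\rho,\sigma)>0$. By Lemma~\ref{potential}(ii), $G_{k+1}\ge G_k(1+K\lambda_k)\ge G_k+c/\kappa$. Summing over $k$ gives the claim with $c'=1/K$.
\end{proof}

\begin{remark}
Corollaries~\ref{cor:FR} and~\ref{cor:power} extend to some nonconvex objectives. It suffices that $\bg$ be $L$-Lipschitz and that $\frac\mu2\|\bu-\bu^\star\|^2\le\tJ(\bu)\le\langle\bg(\bu),\bu-\bu^\star\rangle$ for all $\bu$. Indeed, when $\Gamma=0$ all indices are regular. Besides these two inequalities and \eqref{W}, the proofs then use only $p_k^2\le CL\delta_k\|\bd_k\|^2$. This follows from \eqref{W} and $(1-\sigma)p_k\le L\alpha_k\|\bd_k\|^2$.
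\end{remark}

\section{Worst-case illustration}\label{sec:Ex}

We now show that both terms of $\kappa+1/a$ are needed for each plain formula \eqref{family} with $a>0$. That NCG can perform poorly on strongly convex functions was already observed in \cite{NY}. The examples below give the joint dependence on $\kappa$ and $a$.

\begin{theorem}\label{lower}
Let $0<\rho\le\sigma<\frac12$. There are constants $\kappa_0$ and $C_0$, depending only on $\rho$, with the following property. For every $a\in(0,1]$ and $\kappa\ge\kappa_0$ there is $c_0=c_0(\rho,a,\kappa)>0$ such that, for every $N$, one can find a $\mu$-strongly convex function on $\mathbb R^n$, $n\le N+4$, with $\kappa\mu$-Lipschitz gradient, and a starting point, for which the following holds. For any $b\in[0,1]$, the first $N$ steps of \eqref{ncg} with $\beta_k=\beta_k^{a,b}$ and exact line search satisfy \eqref{W}, and
\[
\tJ_{N+1}\ge c_0\exp\Big(-\frac{C_0N}{\kappa+1/a}\Big)\tJ_1>0 .
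\]
\end{theorem}

With exact steps we have $p_k=\phi_k=\|\bg_k\|^2$. So the safeguard of Algorithm~\ref{algo} never acts, and for every $b$,
\begin{equation}\label{betaexact}
\beta_{k+1}^{a,b}=\frac{\|\bg_{k+1}\|^2-a\langle\bg_{k+1},\bg_k\rangle}{\|\bg_k\|^2}.
\end{equation}

We first prescribe points, gradients and values $(\bu_k,\bg_k,\J_k)$, and then interpolate them. Put
\[
B_{jl}=\J_j-\J_l-\langle\bg_l,\bu_j-\bu_l\rangle .
\]
Let $0\le\mu<L$. By Taylor, Hendrickx and Glineur \cite[Theorem 4]{THG}, a finite set of such triples comes from a $\mu$-strongly convex function with $L$-Lipschitz gradient if and only if, for all $j,l$,
\[
2\Big(1-\frac\mu L\Big)B_{jl}\ge\frac1L\|\bg_j-\bg_l\|^2+\mu\|\bu_j-\bu_l\|^2-\frac{2\mu}L\langle\bg_j-\bg_l,\bu_j-\bu_l\rangle .
\]
The last scalar product equals $B_{jl}+B_{lj}$. So when $L\ge2\mu$ it suffices that
\begin{equation}\label{interp}
B_{jl}\ge\mu\|\bu_j-\bu_l\|^2+\frac1L\|\bg_j-\bg_l\|^2\qquad\text{for all }j,l.
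\end{equation}

Both examples are built on a spiral in $\mathbb C=\mathbb R^2$ whose points are well separated.

\begin{lemma}\label{spiral}
Let $\psi_k\in(0,\frac\pi2]$ satisfy $0\le\psi_k-\psi_{k+1}\le\psi_k^2$, and let $0\le\zeta\le10^{-3}$. Let $z_k\neq0$ and $x_k$ be complex numbers with
\[
z_{k+1}=\varrho_ke^{\ii\psi_k}z_k,\qquad0<\varrho_k\le1-\psi_k^2/4,\qquad|x_k-z_k|\le\zeta\psi_k|z_k| .
\]
Then $|x_j-x_l|\ge\psi_j|z_j|/20$ for $j<l$. Moreover, for all $j,l$, the numbers $b_{jl}=\frac12|x_j|^2-\frac12|x_l|^2-\langle z_l,x_j-x_l\rangle$ satisfy
\[
\big|b_{jl}-\tfrac12|x_j-x_l|^2\big|\le20\zeta|x_j-x_l|^2,\qquad|z_j-z_l|\le(1+40\zeta)|x_j-x_l| .
\]
\end{lemma}

\begin{proof}
Let $j<l$ and $\Psi=\sum_{k=j}^{l-1}\psi_k$. If $\Psi\le\pi$, the angle between $z_j$ and $z_l$ lies in $[\psi_j,\pi]$, so $|z_j-z_l|\ge|z_j|\sin\psi_j$.

If $\Psi>\pi$, then $\sum_{k=j}^{l-1}\psi_k^2\ge\psi_j/2$. Indeed, this sum is at least $\Psi\psi_l$, which suffices when $\psi_l\ge\psi_j/2$. It is also at least $\psi_j-\psi_l$, which suffices otherwise. Hence $|z_l|\le e^{-\psi_j/8}|z_j|$.

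In both cases $|z_j-z_l|\ge\psi_j|z_j|/10$. Since $\psi_k|z_k|$ decreases, it follows that $|x_j-x_l|\ge\psi_j|z_j|/20$. So $|x_j-z_j|$ and $|x_l-z_l|$ are both at most $20\zeta|x_j-x_l|$. The remaining claims follow from the triangle inequality and the identity $b_{jl}=\frac12|x_j-x_l|^2+\langle x_l-z_l,x_j-x_l\rangle$.
\end{proof}

In the rest of this section, the constants in $O(\cdot)$ are absolute, and $\varepsilon\in(0,1)$ is a sufficiently small number depending only on $\rho$. Given $0<\omega_*\le\omega_1\le\frac\pi2$, define the angles
\begin{equation}\label{omega}
\omega_{k+1}=\max\{\omega_*,\ \omega_k-\varepsilon\omega_k^3\}.
\end{equation}
They are nonincreasing, they satisfy $\omega_{k+1}=\omega_k(1+O(\varepsilon\omega_k^2))$, and they equal $\omega_*$ for all large $k$.

\subsection{A planar example: the term $1/a$}

This example perturbs the planar quadratic on which Powell \cite{Pow} exhibited the jamming of FR. Assume $a\le\varepsilon$, and take $\omega_1=\pi/2$ and $\omega_*=\sqrt{a/\varepsilon}$. Put
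\[
\chi_k=\cot\omega_{k+1}-(1-a)\cot\omega_k,\qquad
\varrho_k=\cos\omega_k+\chi_k\sin\omega_k=a\cos\omega_k+\sin\omega_k\cot\omega_{k+1}.
\]
Then
\[
0\le\chi_k\le\frac{\omega_k-\omega_{k+1}}{\sin^2\omega_{k+1}}+\frac a{\omega_k}=O(\varepsilon\omega_k).
\]
Since $\cos\omega\le1-\omega^2/3$ on $[0,\frac\pi2]$, we have $0<\varrho_k\le1-\omega_k^2/4$. Let $z_1=1$ and $z_{k+1}=\varrho_ke^{\ii\omega_k}z_k$, and define
\[
\bg_k=z_k,\qquad\bu_k=x_k=(1+\ii\chi_k)z_k,\qquad\J_k=\tfrac12|x_k|^2,\qquad
\bd_k=\frac{\ii e^{\ii\omega_k}z_k}{\sin\omega_k}=(-1+\ii\cot\omega_k)z_k .
\]

\emph{The iteration.} We have $\bd_1=-\bg_1$ and $\langle\bg_{k+1},\bd_k\rangle=0$. Also
\[
\bd_{k+1}+\bg_{k+1}=\ii z_{k+1}\cot\omega_{k+1}=\varrho_k(\varrho_k-a\cos\omega_k)\bd_k,
\]
which agrees with \eqref{betaexact}. By the definition of $\varrho_k$,
\[
x_{k+1}-x_k=\big(\sin\omega_k+\varrho_k\chi_{k+1}-\chi_k\cos\omega_k\big)\,\ii e^{\ii\omega_k}z_k ,
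\]
which is a positive multiple of $\bd_k$.

\emph{Interpolation and sufficient decrease.} Lemma~\ref{spiral} applies with $\psi_k=\omega_k$ and $\zeta=O(\varepsilon)$, and here $B_{jl}=b_{jl}$. So $B_{jl}\ge0.48|x_j-x_l|^2$ and $|z_j-z_l|\le1.04|x_j-x_l|$. Thus \eqref{interp} holds with $\mu=\frac14$ and any $L\ge5$, that is, for any $\kappa\ge20$. Since the steps are exact, $\delta_k=B_{k,k+1}$ and $\alpha_kp_k=B_{k,k+1}+B_{k+1,k}$. Their ratio is $\frac12+O(\varepsilon)\ge\rho$, so \eqref{W} holds.

\emph{The rate.} For large $k$ the spiral is self-similar, with $\varrho_k=(1+a)\cos\omega_*\ge e^{-\omega_*^2}$. Hence
\begin{equation}\label{rate1}
\delta_{k+1}\ge e^{-2a/\varepsilon}\,\delta_k\qquad\text{for all large }k.
\end{equation}

In this example $0<\beta_k<1$, so $\beta\sigma\le\frac12$, and $\kappa$ can be kept fixed. Yet the rate tends to one as $a\to0$. So within the family \eqref{family}, the hypothesis $\beta\sigma\le1$ cannot give a linear rate depending only on $\kappa,\beta,\rho$ and $\sigma$.

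\subsection{An example with orthogonal gradients: the term $\kappa$}

If consecutive gradients are orthogonal, then \eqref{betaexact} does not depend on $a$. We arrange this by adding one coordinate per step to a spiral. Take $\omega_1=\pi/6$ and any $\omega_*\in(0,\pi/6]$ in \eqref{omega}.

\emph{Gradients and directions.} Let $\Theta_0=0$ and $\Theta_k=\Theta_{k-1}+\omega_k$. For $k\ge1$ define $v_k=|v_k|e^{\ii\Theta_k}$ by
\[
|v_1|=1,\qquad|v_{k+1}|=|v_k|\frac{\cos\omega_k}{\cos(\omega_k+\omega_{k+1})}.
\]
A direct computation gives
\[
w_k:=v_k-v_{k-1}=\ii e^{\ii\Theta_{k-2}}|v_k|\frac{\sin\omega_k}{\cos\omega_{k-1}}\qquad(k\ge2).
\]
In particular $\langle w_{k+1},v_{k-1}\rangle=0$ for $k\ge2$. Define $h_k>0$ by
\[
h_k^2=\langle w_{k+1},v_k\rangle=|v_k||v_{k+1}|\tan\omega_k\sin\omega_{k+1}.
\]
Let $\be_1,\be_2,\dots$ be orthonormal vectors orthogonal to the plane $\mathbb C$. Put $\bv_0=0$ and, for $k\ge1$,
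\[
\bv_k=v_k+h_k\be_k,\qquad\bw_k=\bv_k-\bv_{k-1},\qquad\bg_k=\frac{\bw_k}{\|\bw_k\|^2},\qquad\bd_k=-\|\bg_k\|^2\bv_k .
\]
By construction, $\bw_{k+1}$ is orthogonal to $\bv_k$ and to $\bv_{k-1}$. Hence
\begin{equation}\label{orth}
\langle\bg_{k+1},\bv_k\rangle=0,\qquad\langle\bg_{k+1},\bg_k\rangle=0,\qquad\langle\bg_k,\bv_k\rangle=1 .
\end{equation}
Moreover $\bd_1=-\bg_1$ and $\bd_{k+1}=-\bg_{k+1}+\|\bg_{k+1}\|^2\|\bg_k\|^{-2}\bd_k$. This agrees with \eqref{betaexact} for every $a$.

Let $k\ge2$ and $\Omega_k=\omega_{k-1}+\omega_k+\omega_{k+1}\le\pi/2$. Since $h_k^2=\langle w_{k+1},w_k\rangle$,
\[
\|\bw_k\|^2=\langle\bw_k,\bv_k\rangle=\langle w_k,v_k\rangle+h_k^2=\langle w_k,v_{k+1}\rangle=|w_k||v_{k+1}|\sin\Omega_k .
\]
Therefore
\begin{equation}\label{gk}
\bg_k=z_k+\|\bg_k\|^2(h_k\be_k-h_{k-1}\be_{k-1}),\qquad z_k=\frac{\ii e^{\ii\Theta_{k-2}}}{|v_{k+1}|\sin\Omega_k}.
\end{equation}
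These formulas give $\|\bg_k\|/|z_k|=\|\bw_k\|/|w_k|=O(1)$. They also show that both $\varrho_k:=|z_{k+1}|/|z_k|$ and $\|\bg_{k+1}\|/\|\bg_k\|$ have the form
\begin{equation}\label{ratio}
\frac{\cos2\omega_k}{\cos\omega_k}\big(1+O(\varepsilon\omega_k^2)\big),
\end{equation}
with no error term for large $k$. As $\cos2\omega\le\cos^2\omega$, both ratios are at most $1-\omega_{k-1}^2/4$.

\emph{Points.} For $k\ge2$ we seek $x_k=(1+\ii\chi_k)z_k$, with $\chi_k$ real, such that $x_{k+1}-x_k$ is a real multiple of $v_k$. The imaginary part of $(x_{k+1}-x_k)e^{-\ii\Theta_k}$ vanishes exactly when
\[
\chi_k\sin(\omega_{k-1}+\omega_k)=\big[\varrho_k\cos\omega_k-\cos(\omega_{k-1}+\omega_k)\big]+\varrho_k\chi_{k+1}\sin\omega_k .
\]
By \eqref{ratio} the bracket is $O(\varepsilon\omega_k^2)$, and it vanishes for large $k$. Set $\chi_k=0$ for large $k$ and solve backwards. Then $|\chi_k|\le O(\varepsilon\omega_k)+|\chi_{k+1}|/\sqrt3$, and so $\chi_k=O(\varepsilon\omega_k)$. The real part gives $x_{k+1}-x_k=-t_kv_k$, where
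\begin{equation}\label{tk}
t_k=\frac{|z_k|}{|v_k|}\big(\sin(\omega_{k-1}+\omega_k)-\varrho_k\sin\omega_k+O(\varepsilon\omega_k)\big)=\frac{|z_k|}{|v_k|}\tan\omega_k\,(1+O(\varepsilon))>0 .
\end{equation}
Put $\bu_2=x_2$ and $\bu_{k+1}=\bu_k-t_k\bv_k$ for $k\ge2$. Each step is a positive multiple of $\bd_k$, and the planar part of $\bu_k$ is $x_k$. By \eqref{orth}, $\alpha_kp_k=t_k$.

\emph{Values.} For $k\ge2$ let
\[
T_k=t_kh_k^2=\frac{\tan^2\omega_k}{1+2\cos2\omega_k}(1+O(\varepsilon)).
\]
The fraction increases with $\omega_k$, so $T_l\le2T_k$ for $l\ge k$. Define
\[
V_k=\frac12\sum_{l\ge k}T_l\big(\|\bg_l\|^2-\|\bg_{l+1}\|^2\big),\qquad\J_k=\tfrac12|x_k|^2+V_k\qquad(k\ge2).
\]
Then $V_k$ decreases and $0\le V_k\le T_k\|\bg_k\|^2$. By \eqref{orth} and \eqref{gk},
\[
\langle z_k+z_{k+1},v_k\rangle=1-h_k^2\big(\|\bg_k\|^2-\|\bg_{k+1}\|^2\big).
\]
Since $\omega_k|z_k||v_k|=O(1)$, it follows that
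\[
\delta_k=\frac{t_k}2\langle x_k+x_{k+1},v_k\rangle+V_k-V_{k+1}=t_k\big(\tfrac12+O(\varepsilon)\big)\ge\rho\alpha_kp_k .
\]

\emph{Interpolation for $j,l\ge2$.} Lemma~\ref{spiral} applies for $k\ge2$, with $\psi_k=\omega_{k-1}$ and $\zeta=O(\varepsilon)$. The coordinate along $\be_k$ changes only at step $k$, by $-t_kh_k$. So \eqref{gk} gives
\[
B_{jl}-b_{jl}=V_j-V_l+\begin{cases}T_l\|\bg_l\|^2,&j>l,\\T_{l-1}\|\bg_l\|^2,&j<l.\end{cases}
\]
This is nonnegative in both cases, whence $B_{jl}\ge0.48|x_j-x_l|^2$.

Now let $j<l$. By \eqref{tk}, $t_kh_k=O(\omega_k^2|z_k|)$. Also $\omega_k^2|z_k|^2\le4(|z_k|^2-|z_{k+1}|^2)$. Using $|x_j-x_l|\ge\omega_j|z_j|/20$, we obtain
\begin{gather*}
\|\bu_j-\bu_l\|^2-|x_j-x_l|^2=\sum_{k=j}^{l-1}t_k^2h_k^2=O(\omega_j^2|z_j|^2)=O(|x_j-x_l|^2),\\
\omega_*\|\bg_j-\bg_l\|=O(\omega_j|z_j|)=O(|x_j-x_l|).
\end{gather*}
So for an absolute constant $c_1\in(0,1]$ and all $j,l\ge2$,
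\begin{equation}\label{B2}
B_{jl}\ge c_1\big(\|\bu_j-\bu_l\|^2+\omega_*^2\|\bg_j-\bg_l\|^2\big).
\end{equation}

\emph{The first point.} Put $\bu_1=\bu_2+t_1\bv_1$ and $\J_1=\J_2+t_1/2$, with $t_1>0$ to be chosen. Then $\delta_1=\frac12\alpha_1p_1$, so the first step satisfies \eqref{W}. We have $\langle\bg_2,\bv_1\rangle=0$. For $l\ge3$,
\[
\langle\bg_l,\bv_1\rangle=\langle z_l,v_1\rangle\le|z_3|=3^{-3/2}+O(\varepsilon)\le\tfrac14 .
\]
The vectors $\bv_1,\bg_1$ and all $\bu_l,\bg_l,\J_l$ with $l\ge2$ are $O(1)$. Hence, for $l\ge2$,
\[
B_{1l}=B_{2l}+t_1\big(\tfrac12-\langle\bg_l,\bv_1\rangle\big)\ge\frac{t_1}4,\qquad
B_{l1}=\frac{t_1}2+\J_l-\J_2-\langle\bg_1,\bu_l-\bu_2\rangle=\frac{t_1}2+O(1).
\]
Choose for $t_1$ an absolute constant that makes both at least $1$. After decreasing $c_1$, inequality \eqref{B2} then holds for all $j,l\ge1$.

\emph{The rate.} Given $\kappa\ge4/c_1^2$, take $\omega_*=1/(c_1\sqrt\kappa)\le\frac12$. Then \eqref{B2} is \eqref{interp} with $\mu=c_1$ and $L=\kappa\mu$. For large $k$ we have $\delta_k=t_k/2$ and $t_{k+1}/t_k=(\cos2\omega_*/\cos\omega_*)^2\ge e^{-8\omega_*^2}$. Hence
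\begin{equation}\label{rate2}
\delta_{k+1}\ge e^{-8/(c_1^2\kappa)}\,\delta_k\qquad\text{for all large }k.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\kappa_0=\max\{20,4/c_1^2\}$. If $1/a\ge\max\{\kappa,1/\varepsilon\}$, use the first example; then $\kappa+1/a\le2/a$. Otherwise use the second; then $\kappa+1/a\le2\kappa/\varepsilon$. In either case the sequence of triples does not depend on $N$, and all $\delta_k$ are positive. By \eqref{rate1} or \eqref{rate2}, there are $C_0=C_0(\rho)$ and $c_2=c_2(\rho,a,\kappa)>0$ such that
\[
\delta_{N+1}\ge c_2\exp\Big(-\frac{C_0N}{\kappa+1/a}\Big)\qquad\text{for all }N .
\]
The first $N+2$ triples lie in a space of dimension at most $N+4$. Interpolate them using \eqref{interp}. The resulting function is strictly convex, so the exact line search returns the prescribed points. Finally, $\tJ_{N+1}\ge\delta_{N+1}$, and $\tJ_1\le\|\bg_1\|^2/(2\mu)$ by \eqref{basic}.
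\end{proof}

\section{Summary and conclusion}\label{sec:Conc}

For strongly convex objectives with Lipschitz gradient and strong Wolfe steps with $\sigma<\frac12$, every NCG method satisfying (H1)--(H3) gains a fixed factor per $O(\kappa+m)$ iterations on average. The bound involves neither the step-lengths nor a bound on $\beta_k$. It covers the safeguarded two-parameter family with $a>0$, as well as damped or periodically restarted FR and DY. For the family, and for large $\kappa$, the dimension-free worst-case convergence factor is $1-\Theta(1/(\kappa+1/a))$, with constants depending on $\rho$, $\sigma$ and $\gamma$.

Some cases remain outside the analysis. We exclude the endpoint $\sigma=\frac12$, and for $b=1$ and $a>0$ we require sufficient descent. We do not claim that Corollaries~\ref{cor:FR} and~\ref{cor:power}, or the bound under exact line search, are optimal. The dimension of the second example grows with the number of iterations, and it would be of interest to find such an example in a fixed dimension.

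\end{document}
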